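# ORTHOGONAL DECOMPOSITION AND EDGEWORTH EXPANSIONS OF GENERAL STATISTICS UNDER REJECTIVE AND SAMPFORD SAMPLING

Claude

*Autonomous unpublished manuscript*

We consider general statistics of a sample drawn by rejective or Sampford sampling with unequal probabilities $\pi_i$. No assumption is made on the design beyond the size of $d=\sum\pi_i(1-\pi_i)$. For Sampford sampling we bound every eigenvalue of an exchange operator whose quadratic form is the expected jackknife variance: the eigenvalues of level $k$ lie within $k^2/(2d)$ of $k$. For both designs and large $d$, we bound the remainder of Hoeffding's decomposition after any fixed number of terms. We then prove a one-term Edgeworth expansion with error $O(1/d)$. It requires a Cramér condition and a fourth moment bound for the linear part, but only second moment bounds for the nonlinear part and the third differences.

*Key words and phrases.* Hoeffding decomposition, unequal probability sampling, Edgeworth expansion, jackknife, Bernoulli–Laplace model.

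**1. Introduction.** The decomposition of Hoeffding (1948) reduces the study of a general statistic to that of a few U-statistics. For simple random samples it was developed by Zhao and Chen (1990) and by Bloznelis and Götze (2001), cited below as BG. The latter paper bounds the remainders by moments of differences and applies them to the jackknife and to Edgeworth expansions; see also Bloznelis and Götze (2002). These arguments rest on exchangeability.

Survey samples are commonly drawn with unequal probabilities, and then the explicit formulas are lost. The available theory mostly concerns linear statistics and smooth functions of them. It includes normal approximation [Hájek (1964), Berger (1998)], expansions for sums conditioned on a total [Mirakhmedov, Jammalamadaka and Mohamed (2014)] and jackknife consistency [Berger and Skinner (2005), Berger (2007)]. For arbitrary statistics there are Poincaré inequalities of first order [Caputo (2008), Hermon and Salez (2023)], and Park and Wager (2026) turn such inequalities into conservative variance estimators. We know of no higher order remainder bound, and no Edgeworth expansion for general statistics, under fixed-size sampling with unequal probabilities.

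We obtain both for rejective sampling and for the design of Sampford (1967). The probabilities may be arbitrarily close to 0 or 1, provided that Hájek's parameter $d$ is large. For simple random samples our expansion has the same order of error as Theorem 2(ii) of BG, with a second moment of the quadratic kernel in place of the fourth.

Section 2 describes the decomposition. A spectral theorem takes the place of exchangeability and leads to the remainder bounds. Section 3 applies these results to the jackknife. Section 4 contains the Edgeworth expansion and two examples. The theorems are proved in the Appendix.

**2. Hoeffding's decomposition.** Let $\Omega=\{1,\dots,N\}$, and let $\pi_i\in(0,1)$ have an integer sum $n$. Put
$$q_i=1-\pi_i,\qquad v_i=\pi_iq_i,\qquad d=\sum v_i,\qquad n_*=\min\{n,N-n\}\ge d .$$
We write $v(A)=\sum_{i\in A}v_i$, and similarly $\pi(A)$ and $q(A)$. For $S\subset\Omega$ let $\xi_i=\mathbb I\{i\in S\}$, $\eta_i=\xi_i-\pi_i$ and
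$$D=\tfrac12\sum|\eta_i|=d+\tfrac12\sum(q_i-\pi_i)\eta_i\ge d/2. \tag{2.1}$$
If $|S|=n$, then $D=q(S)=\pi(\Omega\setminus S)$.

Under Poisson sampling $\mathbf P_0$ the $\xi_i$ are independent with means $\pi_i$. The *rejective* and *Sampford* designs are
$$\nu=\mathbf P_0(\,\cdot\mid |S|=n),\qquad \mu(S)=D(S)\nu(S)/\mathbf E_\nu D .$$
The symbols $\mathbf P,\mathbf E,\mathbf{Var}$ without a subscript refer to either design.

A statistic is any real function $T$ of an $n$-subset $S$. Let $\mathscr P_k$ be the space of statistics that are polynomials of degree at most $k$ in the $\xi_i$, that is, U-statistics of degree $k$. For $k\le n_*$ the products $\xi_A=\prod_{i\in A}\xi_i$, $|A|=k$, form a basis of $\mathscr P_k$ [Gottlieb (1966)]. In particular, $\mathscr P_{n_*}$ contains every statistic. With $\Pi_k$ the orthogonal projection onto $\mathscr P_k$ in $L^2(\mathbf P)$, Hoeffding's decomposition is
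$$T=\mathbf ET+U_1+\dots+U_k+R_k,\qquad U_j=(\Pi_j-\Pi_{j-1})T. \tag{2.2}$$
For equal probabilities it is the decomposition of BG.

For $i\in S$ and $j\notin S$ put $\Delta_{ij}T(S)=T(S)-T(S-i+j)$. Define
$$HT=\sum_{i\in S,\,j\notin S}q_i\pi_j\,\Delta_{ij}T,\qquad \mathscr L=D^{-1}H .$$
Since $\nu(S)q_i\pi_j=\nu(S-i+j)q_j\pi_i$, the operator $H$ is self-adjoint in $L^2(\nu)$, and the *exchange operator* $\mathscr L$ is self-adjoint in $L^2(\mu)$. Its quadratic form is
$$\mathscr E(f,g)=\mathbf E_\mu f\mathscr Lg=\mathbf E_\mu\Gamma(f,g),\qquad \Gamma(f,g)=\frac1{2D}\sum_{i\in S,\,j\notin S}q_i\pi_j\,\Delta_{ij}f\,\Delta_{ij}g .$$
We abbreviate $\mathscr E(f)=\mathscr E(f,f)$ and $\Gamma(f)=\Gamma(f,f)$. Direct substitution gives
$$\mathscr L\eta_i=\eta_i. \tag{2.3}$$
Hence $\mathbf E_\mu\xi_i=\pi_i$, which is Sampford's theorem, and $\mathbf E_\nu D^2/\mathbf E_\nu D=\mathbf E_\mu D=d$. It follows that $d/2\le\mathbf E_\nu D\le d$ and $\nu\le2\mu$.

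Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathscr L$. Let $\Pi_k'$ be the projection onto the first $\binom Nk$ vectors of a corresponding orthonormal eigenbasis.

THEOREM 1. *Consider any Sampford design, and let $0\le k\le n_*$. Then*
$$k-\frac2d\Big\lfloor\frac{k^2}4\Big\rfloor\le\lambda_l\le k\qquad\text{for }\binom N{k-1}<l\le\binom Nk .$$
*Moreover, $\mathscr E(T)\le k\,\mathbf{Var}_\mu T$ for $T\in\mathscr P_k$, and $\|\Pi_k-\Pi_k'\|^2\le C_k/d$, where $C_k$ depends only on $k$.*

For equal probabilities the eigenvalues are $k-k(k-1)/N$ [Diaconis and Shahshahani (1987)]. The case $k=1$ says that the spectral gap is one. In substance this case is the theorem of Izmestiev (2010) on graphs of convex polytopes, applied to the convex hull of the samples, and we do not claim it as new. The contribution of Theorem 1 lies in the levels $k\ge2$, where $\mathscr L$ in general does not preserve $\mathscr P_k$.

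A *frame* of order $r$ is a sequence $F=(i_1,j_1,\dots,i_r,j_r)$ of distinct units. Write $\Delta_F=\Delta_{i_1j_1}\cdots\Delta_{i_rj_r}$ and
$$\delta_r(T)=d^{-r}\,\mathbf E_\nu\sum_F\Big(\prod_{l=1}^rq_{i_l}\pi_{j_l}\Big)(\Delta_FT)^2 ,$$
where the sum runs over the frames with all $i_l\in S$ and all $j_l\notin S$. Thus $\delta_0(T)=\mathbf E_\nu T^2$. For a regular standardized statistic, $\delta_r$ is of order $d^{1-r}$ when $r\ge1$; this normalization differs from that of BG. Theorem 1 and the bounds following (2.3) give
$$\tfrac12\mathbf{Var}_\nu T\le\mathbf{Var}_\mu T\le\mathscr E(T)\le\delta_1(T),\qquad \mathbf E_\mu T^2\le2\delta_0(T)+\delta_1(T). \tag{2.4}$$

THEOREM 2. *For every $k\ge0$ there are constants $C_k,d_k$ such that, for either design with $d\ge d_k$ and every statistic $T$,*
$$\mathbf ER_k^2+\sum_{r=0}^k\delta_r(R_k)\le C_k\,\delta_{k+1}(T).$$
*Conversely, if $T\in\mathscr P_m$, $m>k$ and $d\ge d_m$, then $\delta_{k+1}(T)\le C_m\mathbf ER_k^2$.*

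To estimate $\delta_r$ one needs no joint inclusion probabilities. Let $v_F$ be the product of the $v_i$ over the $2r$ units of $F$. For large $d$, formula (A.5) below gives
$$\delta_r(T)\le C_rd^{-r}\sum_Fv_F\max_S(\Delta_FT)^2. \tag{2.5}$$

**3. Application to the jackknife.** As in Efron and Stein (1981) and BG, the estimator uses one additional observation. Given a Sampford sample $S$, add a unit $j\notin S$ chosen with probability $\pi_j/D$, and call the result $S^+$. Put $T_{(i)}=T(S^+-i)$ and
$$V(T)=\sum_{i\in S^+}q_i(T_{(i)}-\overline T)^2,\qquad \overline T=\frac1{q(S^+)}\sum_{i\in S^+}q_iT_{(i)} .$$
The weights $q_i$ are those of Hájek (1964) and Berger (2007). For independent observations the jackknife counts the $k$th variance component $k$ times. Under Sampford sampling this remains true up to $O(1/d)$.

PROPOSITION 1. *Under Sampford sampling $\mathbf EV(T)=\mathscr E(T)$. For $1\le k\le n_*$,*
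$$(k-C_k/d)\,\mathbf{Var}\,U_k\le\mathbf EV(U_k)\le k\,\mathbf{Var}\,U_k .$$
*If $d\ge d_1$, every statistic satisfies*
$$(1-2/d)\,\mathbf ER_1^2\le\mathbf EV(T)-\mathbf{Var}\,T\le C_1\delta_2(T).$$

PROOF. Given $S^+$, the added unit equals $j$ with probability $q_j/q(S^+)$. Therefore
$$V(T)=\frac1{2q(S^+)}\sum_{i,j\in S^+}q_iq_j(T_{(i)}-T_{(j)})^2$$
is the conditional mean of $\frac12\sum_{i\in S}q_i(\Delta_{ij}T)^2$, whose expectation is $\mathscr E(T)$. The bounds for $U_k$ follow from (A.3) below. By (2.3), the bias equals $\mathscr E(R_1)-\mathbf ER_1^2$. Theorem 1 bounds this from below, and Theorem 2 with (2.4) bounds it from above. $\square$

**4. Stochastic and asymptotic expansions.** Let $\mathbf ET=0$ and $\mathbf{Var}\,T=1$, and let $L=\sum a_i\eta_i$ be a linear approximation to $T$. Since $\sum\eta_i=0$ on samples, we may and do assume that $\sum v_ia_i=0$. Put $L_c=L-\mathbf EL$ and
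$$G(x)=\Phi(x)-\frac\kappa6\Phi^{(3)}(x),\qquad \kappa=\mathbf EL_c^3+3\,\mathbf EL_c^2(T-L_c),$$
where $\Phi$ is the standard normal distribution function.

THEOREM 3. *For every $M\ge1$ there is a constant $C(M)$ with the following property. Consider a rejective or Sampford design with $d\ge C(M)$. Suppose that*
$$\sum v_ia_i^4\le\frac Md,\qquad \mathbf{Var}(T-L)\le\frac Md,\qquad \delta_3(T)\le\frac M{d^2}, \tag{4.1}$$
*and that*
$$d-\Big|\sum v_je^{\mathrm ita_j}\Big|\ge\frac{\min\{t^2,d\}}M\qquad\text{for }|t|\le d/M. \tag{4.2}$$
*Then*
$$\sup_x|\mathbf P\{T\le x\}-G(x)|\le C(M)/d .$$

Condition (4.2) is Cramér's condition for the distribution that gives mass $v_j/d$ to $\sqrt d\,a_j$. By Theorem 2, the choice $L_c=U_1$ gives $\mathbf{Var}(T-L)=O(1/d)$ whenever $\delta_2(T)=O(1/d)$.

EXAMPLE 1 (Weighted U-statistics). Consider $\sum_{i<j}\xi_i\xi_jh_{ij}/(\pi_i\pi_j)$, with $h$ symmetric, and let $\sigma^2$ be its variance. Gini's mean difference is a typical case. Up to a constant, the standardized statistic equals $\sum a_i\eta_i+\sum_{i<j}b_{ij}\eta_i\eta_j$, where, before centering,
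$$a_i=\frac1{\sigma\pi_i}\sum_{j\ne i}h_{ij},\qquad b_{ij}=\frac{h_{ij}}{\sigma\pi_i\pi_j}.$$
Here $\delta_3=0$. By (A.6), the condition on the nonlinear part holds as soon as $\sum v_iv_jb_{ij}^2=O(1/d)$.

EXAMPLE 2 (Smooth functions of Horvitz–Thompson means). Consider $T=\sqrt d\,h(d^{-1}\sum\eta_iz_i)$, where $z_i\in\mathbb R^p$, $\sum v_iz_i=0$ and $\sum v_i|z_i|^4=O(d)$. Let the first three derivatives of $h$ be bounded, and take $a_i=d^{-1/2}h'(0)z_i$. Taylor's formula and (A.6) give $\mathbf{Var}(T-L)=O(1/d)$. For frames of order three,
$$|\Delta_FT|\le Cd^{-5/2}\prod_l|z_{i_l}-z_{j_l}|,$$
so that $\delta_3=O(d^{-2})$ by (2.5). Theorem 3 applies after standardization if $\sum v_ia_i^2$ stays away from zero and (4.2) holds.

## APPENDIX

PROOF OF THEOREM 1. Put $b=\lfloor k^2/4\rfloor$. We study the operator $H-kD$, which is self-adjoint in $L^2(\nu)$.

*The space $\mathscr P_k$.* For $|A|=k$,
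$$(kD-H)\xi_A=\gamma_A\xi_A+\sum_{j\in A}\ \sum_{i\notin A-j}\pi_jq_i\,\xi_{A-j+i},\qquad \gamma_A=\sum_{i,j\in A,\ i\ne j}\pi_jq_i. \tag{A.1}$$
Indeed, both sides equal $\pi(A)D$ if $A\subset S$, equal $\pi_jq(S\setminus A)$ if $A\setminus S=\{j\}$, and vanish otherwise. Thus $\mathscr P_k$ is invariant under $H-kD$.

The number $\gamma_A$ is affine in each $\pi_i$. Its extreme values therefore occur when all $\pi_i\in\{0,1\}$, and $0\le\gamma_A\le b$. Conjugate the matrix of (A.1) by the diagonal matrix with entries $\prod_{i\in A}(\pi_i/q_i)^{1/2}$. This replaces $\pi_jq_i$ by $\sqrt{v_iv_j}$ and produces $\operatorname{diag}(\gamma_A)+B^{\mathsf T}B$. Here the rows of $B$ are indexed by $(k-1)$-sets, and its nonzero entries are $B(A-j,A)=\sqrt{v_j}$. Hence all eigenvalues of $H-kD$ on $\mathscr P_k$ are nonpositive, and at most $\binom N{k-1}$ of them are below $-b$.

*The orthogonal complement.* Let $k<n_*$. We show that
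$$H-kD\ge\frac d2-\frac{k^2-1}4\qquad\text{on the $\nu$-orthogonal complement of }\mathscr P_k. \tag{A.2}$$
Enlarge $\Omega$ by a set $I$ of $\alpha=n-k-1$ new units and a set $O$ of $N-n-k-1$ new units. The enlarged population has $2p$ units, where $p=n+|O|$. For each partition of it into ordered pairs $(x,y)$, consider the function
$$\Psi(X)=\prod_{(x,y)}\big(\mathbb I\{x\in X\}-\mathbb I\{y\in X\}\big),\qquad|X|=p .$$
The span $\mathscr K$ of these functions is invariant under permutations of the units. Its members satisfy $\sum_{u\notin X}\Psi(X+u)=0$ whenever $|X|=p-1$.

Associate with $\Psi\in\mathscr K$ the function $\psi(S)=\Psi(S\cup O)$ and the functional $T\mapsto\sum_S\psi(S)T(S)$. Any pairing has at least $k+1$ pairs inside $\Omega$. Its functional is therefore either zero or $\pm\Delta_FT(S)$, for some $S$ and some frame of order at least $k+1$. Every difference of order $k+1$ occurs: pair the other sampled units with $I$ and the other unsampled units with $O$.

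A statistic belongs to $\mathscr P_k$ exactly when all its differences of order $k+1$ vanish [BG, Theorem 1 and Lemma 2]. Hence the functions $\psi$ are precisely the products $\nu f$ with $f$ orthogonal to $\mathscr P_k$ in $L^2(\nu)$.

Put $z_x=\pi_x$ on $\Omega$, $z_x=1$ on $I$ and $z_x=0$ on $O$. Let $Q=\sum_{x<y}z_xz_yP_{xy}$, where $P_{xy}$ transposes $x$ and $y$. Such operators arise in the spin models of Gaudin (1976). In terms of Pauli matrices, $2P_{xy}=1+\boldsymbol\sigma_x\cdot\boldsymbol\sigma_y$ and $\boldsymbol\sigma_x\cdot\boldsymbol\sigma_x=3$. Expanding $(\sum z_x\boldsymbol\sigma_x)^2\ge0$ gives
$$Q\ge\tfrac14(n+\alpha)^2-\beta,\qquad\beta=\sum z_x^2=n-d+\alpha .$$

Now evaluate $Q\Psi$ at $S\cup O$. The transpositions that fix this set contribute
$$\tfrac12\{(n-D)^2+(D+\alpha)^2-\beta\}\,\psi(S).$$
For $i\in S$, the relation $\sum_u\Psi(X+u)=0$ with $X=(S-i)\cup O$ gives
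$$\sum_{u\in I}\Psi(X+u)=-\psi(S)-\sum_{j\in\Omega\setminus S}\psi(S-i+j).$$
The other transpositions therefore contribute
$$-(n-D)\psi(S)-\sum_{i\in S,\ j\in\Omega\setminus S}\pi_iq_j\,\psi(S-i+j).$$
The diagonal entries of $H$ are $D^2$. Thus
$$(Q\Psi)(S\cup O)=(H^{\mathsf T}-kD+c)\psi(S),\qquad c=\tfrac12(n^2+\alpha^2-\beta)-n .$$
The space $\mathscr K$ is spanned by eigenvectors of $Q$, and $H^{\mathsf T}(\nu f)=\nu Hf$. So every eigenvalue of $H-kD$ on the complement is at least
$$\tfrac14(n+\alpha)^2-\beta-c=\frac d2-\frac{k^2-1}4 .$$
This proves (A.2).

*The eigenvalues.* We have shown that $H\le kD$ on $\mathscr P_k$, which has dimension $\binom Nk$. Also $H\ge kD-b\ge(k-2b/d)D$ as quadratic forms on a subspace of codimension at most $\binom N{k-1}$, by (2.1). The minimax principle gives the bounds on $\lambda_l$. The first inequality also gives $\mathscr E(T)\le k\,\mathbf{Var}_\mu T$ on $\mathscr P_k$.

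*The projections.* Since the ranks agree, $\vartheta_k=\|\Pi_k-\Pi_k'\|$ equals $\|(1-\Pi_k')\Pi_k\|$. Clearly $\vartheta_0=0$. For $k\ge1$ we may assume that $\varepsilon=(k+1)^2/(2d)\le1$. A unit vector $u$ in the range of $\Pi_k-\Pi_{k-1}$ satisfies $\|\Pi'_{k-1}u\|\le\vartheta_{k-1}$, whence
$$k\ge\mathscr E(u)\ge(k-\varepsilon)(1-\vartheta_{k-1}^2)+\|(1-\Pi_k')u\|^2. \tag{A.3}$$
It follows that $\vartheta_k^2\le(k+1)\vartheta_{k-1}^2+\varepsilon$, and induction completes the proof. $\square$

From now on $d$ is large. The positive constants $C,c$ depend only on the degrees involved and, in the proof of Theorem 3, on $M$. A *polynomial* is a function $g=\sum g_A\prod_{i\in A}\eta_i$ on $\{0,1\}^N$, with norm
$$\|g\|_0^2=\mathbf E_0g^2=\sum_A g_A^2\prod_{i\in A}v_i .$$
Products are reduced to this form by $\eta_i^2=v_i+(q_i-\pi_i)\eta_i$.

We use two standard facts. First, by the local limit theorem, a sum of independent Bernoulli variables with large variance $d$ takes each integer value within a bounded distance of its mean with probability of exact order $d^{-1/2}$.

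Second, consider Poisson sampling from $\Omega'\subset\Omega$ conditioned on a size $n'$ with $|n'-\pi(\Omega')|\le v(\Omega')/3$. Multiplying all odds $\pi_i/q_i$ by $e^x$ does not change this law. For $|x|\le1$ the expected size has derivative at least $v(\Omega')/e$, so it equals $n'$ for some such $x$. Each $\pi_i$ and $q_i$ changes by a factor of at most $e$. Our inequalities for $\nu$ therefore hold for this law, with $v(\Omega')$ in place of $d$ and other constants. We call this *recentering*.

LEMMA 1. *Let $g,h$ be polynomials of degree at most $k$, and let $\Lambda=\sum v_j(1-\cos\theta_j)$. Then*
$$\big|\mathbf E_0\,gh\,e^{\mathrm i\sum\theta_j\eta_j}\big|\le C\|g\|_0\|h\|_0\,e^{-\Lambda/(2k+1)} .$$

PROOF. Each term of $\Lambda$ is at most $1/2$. We can thus split $\Omega$ into $2k+1$ groups, each contributing at least $\Lambda/(2k+1)-1/2$. Split $g$ and $h$ into orthogonal pieces according to the groups that a monomial meets. A product of two pieces misses some group. Integrate over that group first, using $|\mathbf E_0e^{\mathrm i\theta\eta_j}|^2=1-2v_j(1-\cos\theta)$, and then apply the Cauchy–Schwarz inequality. $\square$

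Taking all $\theta_j$ equal and using Fourier inversion, we get
$$\mathbf E_\nu g^2\le C\|g\|_0^2. \tag{A.4}$$
Let $[T]_k$ be the supremum of $\mathbf E_\nu Tg$ over polynomials of degree at most $k$ with $\|g\|_0\le1$.

LEMMA 2. *For $d\ge d_k$ we have $\sum_{r=0}^k\delta_r(T)\le C\big(\delta_{k+1}(T)+[T]_k^2\big)$.*

PROOF. For a frame of order $r$, let $\mathbf E_F$ denote Poisson sampling outside $F$ conditioned on size $n-r$. Then
$$\delta_r(T)=d^{-r}\sum_Fv_Fc_F\,\mathbf E_F(\Delta_FT)^2,\qquad c_F=\frac{\mathbf P_0\{|S\setminus F|=n-r\}}{\mathbf P_0\{|S|=n\}}\in[c,C]. \tag{A.5}$$
Apply (2.4), after recentering, to each $\Delta_FT$. This gives
$$\delta_r\le C\delta_{r+1}+d^{-r}\sum_Fv_Fc_F(\mathbf E_F\Delta_FT)^2 .$$
We have $v_Fc_F\mathbf E_F\Delta_FT=\mathbf E_\nu T\phi_F$, where $\phi_F=\prod_l\phi_{i_lj_l}$ and
$$\phi_{ij}=q_i\pi_j\xi_i(1-\xi_j)-q_j\pi_i\xi_j(1-\xi_i)=v_j\eta_i-v_i\eta_j+(\pi_i-\pi_j)\eta_i\eta_j .$$
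By duality, the last sum over frames is at most $C(\mathbf E_\nu T\sum f_F\phi_F)^2$ for some numbers $f_F$ with $\sum v_Ff_F^2\le1$.

Expand $\sum f_F\phi_F$ into $3^r$ sums. A sum that uses the quadratic term $l$ times has degree $r+l$, and $r-l$ of its indices are summed against the weights $v_i$. By the Cauchy–Schwarz inequality its squared norm is at most $Cd^{r-l}$. Hence $\sum f_F\phi_F=g+h$, where $g$ has degree $r$, $h$ has degree at most $2r$, $\|g\|_0^2\le Cd^r$ and $\|h\|_0^2\le Cd^{r-1}$. Applying (A.4) to $h$, we obtain
$$\delta_r\le C\big(\delta_{r+1}+[T]_k^2+\delta_0/d\big),\qquad0\le r\le k .$$
Iterate this inequality and absorb $C\delta_0/d$ into the left side. $\square$

If $T\in\mathscr P_k$, then $\delta_{k+1}(T)=0$, and (A.4) gives $[T]_k^2\le C\mathbf E_\nu T^2$. Lemma 2 gives the reverse inequality. Thus the adjoint of the map that restricts polynomials to samples is bounded below, so the map has a bounded right inverse. Together with (2.4), this shows that for $T\in\mathscr P_k$
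$$\delta_r(T)\le C\,\mathbf E_\nu T^2,\qquad \mathbf E_\nu T^2\asymp\mathbf E_\mu T^2\asymp\min\|g\|_0^2. \tag{A.6}$$
Here $\asymp$ means equality up to constant factors, and the minimum is over polynomials of degree at most $k$ that equal $T$ on samples.

PROOF OF THEOREM 2. Let $R$ be the remainder under $\nu$. Then $[R]_k=0$ and $\delta_{k+1}(R)=\delta_{k+1}(T)$, so Lemma 2 gives the result for $\nu$. By (2.4), also $\mathbf E_\mu R^2\le C\delta_{k+1}(T)$. The remainder under $\mu$ is $R$ minus its $\mu$-projection onto $\mathscr P_k$, and (A.6) bounds the differences of that projection. For the converse, apply (A.6) to $R_k\in\mathscr P_m$. $\square$

The proof of Theorem 3 adapts three known devices. They are conditioning outside a set that depends on the frequency [Bickel, Götze and van Zwet (1986)], smoothing with a random cutoff [Bentkus, Götze and van Zwet (1997)], and the concentration argument of Stein's method [Chen and Shao (2007)].

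Fix a real function $K$ with $K(-\infty)=0$ whose derivative has a smooth Fourier transform, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$.

LEMMA 3. *For any random variable $X$ and $0<t_0\le t_1$,*
$$\big|\mathbf P\{X\le x\}-\mathbf EK(t_0(x-X))\big|\le\frac{Ct_0}{t_1}\,\mathbf E\frac1{1+t_0^2(X-x)^2}+C\int_{t_0}^{t_1}|\mathbf Ee^{\mathrm itX}|\frac{dt}t .$$

PROOF. Beurling's function [see Vaaler (1985)] provides a majorant and a minorant of $\mathbb I\{y\ge0\}$ that have spectrum in $[-t_1,t_1]$ and differ from it by at most $C/(1+t_1^2y^2)$. Let $B$ be either one, and put $k_0(y)=t_0K'(t_0y)$. The Fourier transform of $B-B*k_0$ is supported in $t_0\le|t|\le t_1$ and bounded by $C/|t|$. This accounts for the integral. Convolving two Cauchy kernels gives
$$|B*k_0(y)-K(t_0y)|\le\frac{Ct_0}{t_1(1+t_0^2y^2)},$$
which accounts for the first term. $\square$

PROOF OF THEOREM 3.

*Step 1: reductions.* Put $W=1$ for $\nu$ and $W=D/d$ for $\mu$. Fourier inversion gives
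$$\mathbf Ef=c_*\int_{|u|\le\pi\sqrt d}\mathbf E_0\,Wf\,e^{\mathrm iu\sum\eta_j/\sqrt d}\,du,\qquad c\le c_*\le C. \tag{A.7}$$
The coefficients of the linear polynomial $W-1$ are at most $1/d$ in absolute value. Splitting a product into the parts that raise, keep and lower the degree, we get
$$\|(W-1)g\|_0\le Cd^{-1/2}\|g\|_0 \tag{A.8}$$
for polynomials of bounded degree. By Bernstein's inequality, the event $D>2d$ is exponentially unlikely. Hence, for $0\le f\le1$,
$$\mathbf Ef\le4\mathbf E_\nu f+Ce^{-cd}\le C\sqrt d\,\mathbf E_0f+Ce^{-cd}. \tag{A.9}$$

By (4.1) and (A.6), $s^2=\sum v_ia_i^2\asymp1$, and so $\mathbf E_0L^4\le C$. Also $\mathbf E_\mu L=0$ and $\mathbf E_\nu L=\mathbf E_\nu L(1-D/d)=O(d^{-1/2})$. Write $T=L+Y+R$ with $R=R_2$. Theorem 2 and (A.6) give
$$\sum_{r\le2}\delta_r(R)\le\frac C{d^2},\qquad Y=b_0+\sum b_i\eta_i+\sum_{i<j}b_{ij}\eta_i\eta_j,\qquad\|Y\|_0^2\le\frac Cd. \tag{A.10}$$
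We put $b_{ji}=b_{ij}$ and $b_{ii}=0$. Since $R$ is orthogonal to $\mathscr P_2$,
$$\mathbf E(L+Y)=O(d^{-1}),\quad\mathbf E(L^2+2LY)=1+O(d^{-1}),\quad\mathbf E(L^3+3L^2Y)=\kappa+O(d^{-1}). \tag{A.11}$$

Under the weights $v_i/d$, the numbers $\sqrt d\,a_i$ have mean zero, variance $s^2$ and fourth moment at most $M$. So there is a constant $c_0\in(0,1)$ such that both sets
$$A_\pm=\{i:c_0\le\pm\sqrt d\,a_i\le1/c_0\}$$
satisfy $v(A_\pm)\ge c_0d$. Put $t_0=c_0\sqrt d/4$.

Suppose that a set $J$ contains subsets of $A_+$ and of $A_-$, each of $v$-mass at least $c_0\rho d/4$, on which $|x_i-a_i|\le c_0/(2\sqrt d)$. Then
$$\sum_{i\in J}v_i\big(1-\cos(tx_i+u/\sqrt d)\big)\ge c\rho(t^2+u^2),\qquad|t|\le2t_0,\ |u|\le\pi\sqrt d. \tag{A.12}$$
To see this, use the subset on which $tx_i$ has the sign of $u$, and note that $|tx_i|\le1$ there.

Let $\zeta_j$ indicate that $\xi_j$ takes its less likely value under $\mathbf P_0$, with ties broken arbitrarily. Then $\mathbf E_0\zeta_j\le2v_j$. Fix $\varepsilon=c_0^3/3200$, and call $j$ *heavy* if $\sum_iv_ib_{ij}^2>\varepsilon$. The heavy units have total $v$-mass $O(1/d)$. If $\mathscr B$ is the event that $\zeta_j=1$ for some heavy $j$, then (A.6), applied to $\zeta_j$ and $L^2\zeta_j$, gives
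$$\mathbf E(1+L^4)\mathbb I_{\mathscr B}\le C\sum_{j\text{ heavy}}v_j(1+a_j^4)\le C/d .$$
In the polynomial $Y$, freeze every heavy variable at its more likely value. This at most doubles $\|Y\|_0^2$, and it changes $T$ only on $\mathscr B$. It preserves (A.11) by the Cauchy–Schwarz inequality. We may therefore assume that $T=L+Y+R$ satisfies (A.10) and (A.11), with no heavy units.

*Step 2: weighted concentration.* We claim that if $Z\ge0$ and $\mathbf E_\mu Z^2+\mathscr E(Z)\le C$, then
$$\sup_x\mathbf E\frac Z{1+t_0^2(T-x)^2}\le Cd^{-1/2}. \tag{A.13}$$
Put $h=d^{-1/2}$. Since $\nu\le2\mu$, it suffices to show that $\mathbf E_\mu Z\,\mathbb I\{|T-x|\le h\}\le Ch$. Truncating $Z$ at $\sqrt d$ changes this expectation by $O(h)$, so we assume $Z\le\sqrt d$. Then $\mathbf E_\mu Z\,\Gamma(T-L)\le Ch$, by (A.10), (A.6) and (2.4).

Let $X$ be $T-x$ truncated to $[-2h,2h]$. By (2.3) and reversibility,
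$$\mathbf E_\mu Z\,\Gamma(L,X)=\mathbf E_\mu LZX-\mathbf E_\mu X\,\Gamma(L,Z)\le Ch .$$
Every exchange satisfies $\Delta T\,\Delta X\ge(\Delta X)^2$. Hence $2\Gamma(L,X)\ge\Gamma(X)-\Gamma(T-L)$, and $\mathbf E_\mu Z\,\Gamma(X)\le Ch$.

On the event $|T-x|\le h$ we have $|\Delta X|\ge\min\{|\Delta T|,h\}$. Considering only exchanges between $A_+$ and $A_-$, we get there
$$\Gamma(X)+\Gamma(T-L)\ge\frac c{dD}\,q(A_+\cap S)\,\pi(A_-\setminus S).$$
By Chebyshev's inequality, the right side exceeds a positive constant outside an event of probability $O(1/d)$. That event contributes $O(h)$ to the expectation of $Z$. This proves (A.13).

*Step 3: the leading terms.* Let
$$\chi(t)=\mathbf E(1+\mathrm itY)e^{\mathrm itL},\qquad\widehat G(t)=e^{-t^2/2}\big(1+\kappa(\mathrm it)^3/6\big).$$
We show that $\kappa=O(d^{-1/2})$ and
$$|\chi(t)-\widehat G(t)|\le Cd^{-1}\min\{|t|,e^{-ct^2}\},\qquad|t|\le2t_0. \tag{A.14}$$
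Use (A.7), and put $\theta_j=ta_j+u/\sqrt d$ and $w=1+|t|+|u|$. By Lemma 1, (A.8) and (A.12), the integrand is $O(e^{-cw^2})$. So are its first $t$-derivative and, at $t=0$, its second and third. We may thus restrict attention to $w\le d^{1/20}$.

In this range $\sum v_j\theta_j^4\le Cw^4/d$. Hence $v_j\theta_j^2\le1$ and $|\mathbf E_0e^{\mathrm i\theta_j\eta_j}-1|\le1/2$. The functions $\ell_j(\theta)=\log\mathbf E_0e^{\mathrm i\theta\eta_j}$ then have derivatives of orders one to four bounded by $Cv_j$. For a polynomial $g$, viewed as a multilinear function of $\eta$,
$$\mathbf E_0\,g\,e^{\mathrm i\sum\theta_j\eta_j}=g(\bar\eta)\exp\sum\ell_j(\theta_j),\qquad\bar\eta_j=-\mathrm i\ell_j'(\theta_j)=\mathrm iv_j\theta_j+r_j .$$

The exponent equals $-(s^2t^2+u^2)/2$, plus a cubic form in $(t,u)$ with coefficients $O(d^{-1/2})$, plus a remainder. The remainder and its first three $t$-derivatives are $O(w^4/d)$. The vector $r$ and its first two $t$-derivatives are $O(w^2d^{-1/2})$ in the norm $(\sum|r_j|^2/v_j)^{1/2}$. In this norm each homogeneous part of $g$ is a multilinear form bounded by $C\|g\|_0$.

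Apply this to $W$, $Y$ and $(W-1)Y$, the last of which has norm $O(1/d)$. The integrand becomes
$$e^{-(s^2t^2+u^2)/2}\big(1+d^{-1/2}p(t,u)+\epsilon_1+t\epsilon_2\big),$$
where $p$ has degree at most three and bounded coefficients. The terms $\epsilon_1,\epsilon_2$ and their first two $t$-derivatives are $O(w^C/d)$. So is the third derivative of $\epsilon_1$, because the coefficients of $W-1$ are $O(1/d)$.

Integrating over $u$ and using $\chi(0)=1$, we obtain $\chi(t)=e^{-s^2t^2/2}P(t)+\epsilon(t)$. Here $P$ is cubic, $P-1$ has coefficients $O(d^{-1/2})$, and $|\epsilon(t)|\le Ce^{-ct^2}/d$. Moreover, $\epsilon'$ on $[-1,1]$, $\epsilon''(0)$ and $\epsilon'''(0)$ are $O(1/d)$.

The first three derivatives of $\chi$ at zero are given by (A.11). The second shows that $s^2=1+O(d^{-1/2})$, so we may replace $s$ by 1 after modifying $P$. Comparing derivatives then gives $P(t)=1+\kappa(\mathrm it)^3/6$, up to coefficients $O(1/d)$. This proves (A.14) and the bound on $\kappa$.

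*Step 4: low frequencies.* Put $\omega(y)=e^{\mathrm iy}-1-\mathrm iy$. We show that
$$|\mathbf E\,\omega(tY)e^{\mathrm itL}|\le Cd^{-1}\min\{t^2,|t|^{-1}\},\qquad|t|\le2t_0. \tag{A.15}$$
For $|t|\le1$ this follows from $\mathbf EY^2\le C/d$. Otherwise let $J$ contain each unit independently with probability $\rho=|t|^{-3/2}$, independently of the sample. Probabilities and expectations in this step include $J$. Note that $\rho d\ge cd^{1/4}$.

Write $Y=Y'+Y''$, where $Y''$ collects the quadratic terms with both indices in $J$. Given the variables outside $J$, the polynomial $Y'$ is linear, with coefficients
$$y_i=b_i+\sum_{j\notin J}b_{ij}\eta_j,\qquad i\in J. \tag{A.16}$$
Let $\mathscr G$ be the event that, in each of $J\cap A_+$ and $J\cap A_-$, the units with $|y_i|\le c_0/(2\sqrt d)$ have $v$-mass at least $c_0\rho d/4$. We first check that
$$\mathbf P(\mathscr G^c)+\mathbf P_0(\mathscr G^c)\le C\rho/d+Cd^{-3/2}\le C/(d|t|). \tag{A.17}$$

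The Hoffmann-Jørgensen inequality [Ledoux and Talagrand (1991), Proposition 6.7] states that the maximal norm $S^*$ of the partial sums of independent vectors of norm at most $x$ satisfies $\Pr\{S^*>4x\}\le\Pr\{S^*>x\}^2$. Apply it to the vectors $(b_{ij}\eta_j)_i$ in $\ell^2(v)$, with $x=\sqrt\varepsilon$, and use Kolmogorov's inequality. For $\tilde y_i=b_i+\sum_jb_{ij}\eta_j$, this shows that $\sum v_i\tilde y_i^2\le25\varepsilon$ outside an event of $\mathbf P_0$-probability $O(d^{-2})$. By (A.9), that event has $\mathbf P$-probability $O(d^{-3/2})$.

Outside it, the units of $A_\pm$ with $|\tilde y_i|\le c_0/(4\sqrt d)$ have mass at least $7c_0d/8$. The set $J$ captures at least the fraction $\rho/2$ of this mass, except with probability $Ce^{-c\rho d}$. Finally, $\sum_{i\in J}v_i(y_i-\tilde y_i)^2$ has mean $O(\rho^2/d)$ under both laws. It is therefore at most $25\varepsilon\rho$, except with probability $O(\rho/d)$. In that case the units of $J$ with $|y_i-\tilde y_i|>c_0/(4\sqrt d)$ have mass at most $c_0\rho d/8$. This proves (A.17).

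On $\mathscr G$ we use the identity
$$\omega(tY)=e^{\mathrm itY'}\omega(tY'')-t^2\int_0^1\big((1-\lambda)Y'+Y''\big)Y'e^{\mathrm it\lambda Y'}d\lambda .$$
The first term contributes at most $Ct^2\rho^2/d=C/(d|t|)$. For the second, apply (A.7) and condition on $J$ and the variables outside it. Lemma 1, (A.8) and (A.12) with $x_i=a_i+\lambda y_i$ bound its contribution by $Ct^2\rho^{-1/2}e^{-c\rho t^2}/d$.

On $\mathscr G^c$, the term $e^{\mathrm itY}-1$ is covered by (A.17). For the term $\mathrm itY$ we use the same conditioning with $x_i=a_i$. Apart from sets $J$ of total probability $Ce^{-c\rho d}$, this gives the bound
$$C|t|\rho^{-1/2}e^{-c\rho t^2}\|Y\|_0\,\mathbf P_0(\mathscr G^c)^{1/2}.$$
Since $\rho t^2=|t|^{1/2}$, (A.15) follows.

Fourier inversion, (A.14) and (A.15) now give $\mathbf EK(t_0(x-L-Y))=G(x)+O(1/d)$. Restoring $R$ changes the left side by at most
$$t_0\mathbf E|R|\,|K'(t_0(x-T))|+Ct_0^2\mathbf ER^2 .$$
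This is $O(1/d)$ by (A.13) with $Z=d|R|$. Hence, uniformly in $x$,
$$\mathbf EK(t_0(x-T))=G(x)+O(1/d). \tag{A.18}$$

*Step 5: high frequencies.* Now put $m=d^{1/25}$ and $\rho=m/d$. There is a nonrandom set $J$, with $v(J)\asymp m$, that has the following properties.

(a) $\sum_{i\in J}v_i(1-\cos(ta_i+\theta))\ge cm$ for $t_0\le t\le d/M$ and all $\theta$.

(b) $\sum_{i\in J}v_i(b_i^2+\sum_jv_jb_{ij}^2)\le Cm/d^2$.

(c) $\sum_{j\in J}v_jb_{ij}^2\le m^2/d^3$ for every $i\in J$.

(d) For $r=1,2$, the frames inside $J$ contribute at most $C\rho^{2r}/d^2$ to $\delta_r(R)$.

To find it, select units independently with probability $\rho$. The bounds on $v(J)$ and (a) hold with probability close to one, by (4.2), Chernoff's bound and a grid of polynomial size in $(t,\theta)$. Markov's inequality gives (b), (d) and $\sum_{i,j\in J}v_iv_jb_{ij}^2\le Cm^2/d^3$ with probability at least $1/2$. The units that violate (c) then have bounded $v$-mass, and we delete them.

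Condition on $S\setminus J$, which determines $n_J=|S\cap J|$. Call the value of $n_J$ *typical* if it has probability at least $d^{-2}$ under Poisson sampling from $J$. By Bernstein's inequality, typical values lie within $m^{2/3}$ of $\pi(J)$. By (A.9), the other values have total $\mathbf P$-probability $O(md^{-3/2})$.

For typical $n_J$, recenter the conditional rejective design on $J$. Apply Theorem 2 with $k=1$, together with (2.4) and (A.6). This gives
$$R=e_0+\sum_{i\in J}e_i\eta_i+R_J,$$
with coefficients depending on $S\setminus J$. For other values of $n_J$, set $R_J$ and the $e_i$ equal to zero. By (d),
$$\mathbf E_\nu\sum_{i\in J}v_ie_i^2\le C\rho/d^2,\qquad\mathbf E_\nu R_J^2\le C\rho^2/d^2. \tag{A.19}$$

With $y_i$ as in (A.16) and a small constant $\varepsilon_1\le1/M$, put
$$\widetilde T=T-R_J,\qquad\Theta=1+\Big(\frac{d^2}m\sum_{i\in J}v_iy_i^2\Big)^{1/2},\qquad t_1=\frac{\varepsilon_1d}\Theta .$$
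Since $\Theta-1$ is a norm of a vector of linear statistics, (b), (A.6) and (2.3) give $\mathbf E_\mu\Theta^2+\mathscr E(\Theta)\le C$. Let $\mathscr H$ be the event that $n_J$ is typical, $\sum_Jv_ie_i^2\le m/d^2$ and $t_1\ge t_0$. It is determined by $S\setminus J$, and $\mathbf P(\mathscr H^c)\le C/d$. We claim that on $\mathscr H$
$$\big|\mathbf E(e^{\mathrm it\widetilde T}\mid S\setminus J)\big|\le Cd^{-6/5},\qquad t_0\le t\le t_1. \tag{A.20}$$

Substitute $\eta_i=\pm(\zeta_i-\mathbf E_0\zeta_i)$ in the quadratic terms. Conditionally,
$$\widetilde T=\text{const}+\sum_{i\in J}x_i\eta_i+\sum_{i<j,\ i,j\in J}\pm b_{ij}\zeta_i\zeta_j .$$
By (c), $\sum_{j\in J}v_j|b_{ij}|\le C(m/d)^{3/2}$ for $i\in J$. Hence $\sum_Jv_i(x_i-a_i)^2\le C\Theta^2m/d^2$. Since $2(1-\cos(x+y))\ge1-\cos x-y^2$, property (a) holds for the $x_i$ in the range $t_0\le t\le t_1$, provided that $\varepsilon_1$ is small.

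With respect to Poisson sampling from $J$, the conditional design has density
$$\Big(w_0+\sum_{i\in J}w_i\zeta_i\Big)\mathbb I\{|S\cap J|=n_J\},\qquad0\le w_0\le d^2,\quad0\le w_i\le d .$$
This follows from (2.1) and the typicality of $n_J$.

Put $f_{ij}=(e^{\pm\mathrm itb_{ij}}-1)\zeta_i\zeta_j$. For a graph $E$ on $J$, let $f_E$ be the product of the $f_{ij}$ over its edges. Since $|1+f_{ij}|=1$, successive expansion of the factors gives
$$\Big|\prod_{i<j}(1+f_{ij})-\sum_{|E|\le28}f_E\Big|\le\sum_{|E|=29}|f_E| .$$
For a graph with at most 28 edges, invert the condition on the size and integrate over the variables that occur neither in $f_E$ nor in the chosen term of the density. By (a), these graphs contribute at most $Cd^2m^{57}e^{-cm}$ in all.

A graph with 29 edges and no isolated vertices has a spanning forest with $l\ge8$ edges and at most $l$ components. Bound $|f_{ij}|$ by $d|b_{ij}|\zeta_i\zeta_j$ on the forest, and by $2\zeta_i\zeta_j$ on the other edges. Sum over the vertices, starting from the leaves. Each forest edge contributes $Cm^{3/2}d^{-1/2}$, and each root contributes $Cm$. Including the density, these graphs contribute at most
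$$Cd^2(m^{5/2}d^{-1/2})^8=Cd^{-6/5}.$$
This proves (A.20).

*Step 6: conclusion.* On $\mathscr H$, apply Lemma 3 to the conditional law of $\widetilde T$, and then average. By (A.20),
$$\big|\mathbf P\{\widetilde T\le x\}-\mathbf EK(t_0(x-\widetilde T))\big|\le\frac Cd+C\,\mathbf E\frac{(t_0/t_1)\,\mathbb I_{\mathscr H}}{1+t_0^2(\widetilde T-x)^2}.$$
By (A.19) and (A.9), both $\mathbf P\{|R_J|>1/d\}$ and $\mathbf E\min\{1,t_0|R_J|\}$ are $O(1/d)$. Also $t_0/t_1\le1$ on $\mathscr H$. We may therefore replace $\widetilde T$ by $T$ in the two expectations, at the cost of changing the constants.

Since $t_0/t_1\le C\Theta/\sqrt d$, (A.13) shows that the last term is $O(1/d)$. By (A.18), we get $\mathbf P\{\widetilde T\le x\}=G(x)+O(1/d)$ uniformly in $x$. Finally, $G'$ is bounded and $\mathbf P\{|T-\widetilde T|>1/d\}\le C/d$, so the same holds for $T$. $\square$

## REFERENCES

BENTKUS, V., GÖTZE, F. and VAN ZWET, W. R. (1997). An Edgeworth expansion for symmetric statistics. *Ann. Statist.* **25** 851–896.

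BERGER, Y. G. (1998). Rate of convergence to normal distribution for the Horvitz–Thompson estimator. *J. Statist. Plann. Inference* **67** 209–226.

BERGER, Y. G. (2007). A jackknife variance estimator for unistage stratified samples with unequal probabilities. *Biometrika* **94** 953–964.

BERGER, Y. G. and SKINNER, C. J. (2005). A jackknife variance estimator for unequal probability sampling. *J. Roy. Statist. Soc. Ser. B* **67** 79–89.

BICKEL, P. J., GÖTZE, F. and VAN ZWET, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.* **14** 1463–1484.

BLOZNELIS, M. and GÖTZE, F. (2001). Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. *Ann. Statist.* **29** 899–917.

BLOZNELIS, M. and GÖTZE, F. (2002). An Edgeworth expansion for symmetric finite population statistics. *Ann. Probab.* **30** 1238–1265.

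CAPUTO, P. (2008). On the spectral gap of the Kac walk and other binary collision processes. arXiv:0807.3415.

CHEN, L. H. Y. and SHAO, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13** 581–599.

DIACONIS, P. and SHAHSHAHANI, M. (1987). Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.* **18** 208–218.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

GAUDIN, M. (1976). Diagonalisation d'une classe d'hamiltoniens de spin. *J. Physique* **37** 1087–1098.

GOTTLIEB, D. H. (1966). A certain class of incidence matrices. *Proc. Amer. Math. Soc.* **17** 1233–1237.

HÁJEK, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* **35** 1491–1523.

HERMON, J. and SALEZ, J. (2023). Modified log-Sobolev inequalities for strong-Rayleigh measures. *Ann. Appl. Probab.* **33** 1501–1514.

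HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

IZMESTIEV, I. (2010). The Colin de Verdière number and graphs of polytopes. *Israel J. Math.* **178** 427–444.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

MIRAKHMEDOV, S. M., JAMMALAMADAKA, S. R. and MOHAMED, I. B. (2014). On Edgeworth expansions in generalized urn models. *J. Theoret. Probab.* **27** 725–753.

PARK, B. and WAGER, S. (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.

SAMPFORD, M. R. (1967). On sampling without replacement with unequal probabilities of selection. *Biometrika* **54** 499–513.

VAALER, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12** 183–216.

ZHAO, L. C. and CHEN, X. R. (1990). Normal approximation for finite-population U-statistics. *Acta Math. Appl. Sinica* **6** 263–272.
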